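# Sharp Sublinear Rates for an Interior Point Algorithm at Degenerate Solutions of Mixed Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The feasible directions algorithm FDA-MNCP deflects Newton's direction by a multiple of $\phi^\beta$, where $\phi$ is the complementarity gap. We estimate the number of iterations it needs to reach accuracy $\varepsilon$ near a solution with one degenerate index and nonsingular smooth pieces, from explicit sets of starting points. If the solution is not strongly regular, $1<\beta<2$ and the backtracking factor exceeds $1/2$, this number is $\Theta(\varepsilon^{-(2-\beta)})$. If the solution is strongly regular, it is $O(\varepsilon^{-(\beta-1)})$, and this order is attained by a locally strongly monotone quadratic problem in two variables. Tuning cannot remove the slowdown: for every positive nondecreasing deflection rule of order $o(\phi)$, the iteration counts on two fixed planar problems have product $\Omega(1/\varepsilon)$. The best worst-case order in this setting is therefore $\varepsilon^{-1/2}$, attained at $\beta=3/2$. The first estimate applies to the Kojima–Shindo problem and is consistent with the $10^5$ or more iterations reported for it.

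**Keywords** Feasible direction algorithm · Mixed complementarity problems · Degenerate solutions · Lower bounds

**Mathematics Subject Classification** 90C33 · 90C51 · 65K15

## 1 Introduction

Gutierrez, Mazorche, Herskovits and Chapiro [1] proposed the algorithm FDA-MNCP for mixed nonlinear complementarity problems (MNCP), extending the method of [2]. It adds a deflection of order $\phi^\beta$, $1<\beta\le2$, to Newton's equations and backtracks until the new point is feasible and reduces a potential function. Their convergence theorems require an invertible Jacobian on a compact level set. This excludes degenerate solutions, although several of their test problems have such solutions. One entry of their Table 1 stands out. On the Kojima–Shindo problem the algorithm took 21 to 40 iterations with $\beta=2$, and 104,542 to 471,302 iterations with $\beta=1.1$. They attribute this to nonlinearity.

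Earlier work suggests that degeneracy should only reduce the rate to a linear one. This is the picture for interior point methods on monotone linear complementarity problems [3,4]. It is also the picture for Newton's method at regular singularities [5] and on smooth reformulations of complementarity problems [6]. Fischer, Izmailov and Solodov [7] treat constrained equations, assuming a null direction of the Jacobian that points into the interior of the feasible set. Other negative results concern convergence to a wrong point [8] or families of growing dimension [9]. We know of no earlier matching polynomial bounds in $1/\varepsilon$ for such an interior point iteration at an isolated solution.

In the cases studied here the null directions are infeasible or tangent to the boundary, and two opposite effects appear. If the feasible set is thin near the solution, the deflection pushes the iterate across it, and the steps have length of order $\phi^{2-\beta}$. If a constraint curves away from the null direction, the deflection is too weak to compensate, and the average step has length of order $\phi^{\beta-1}$. We prove that both effects give exact orders of convergence, from suitable nearby starting points and with one degenerate index. We also prove that no deflection rule in a large class avoids both.

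Section 2 fixes the notation and recalls the algorithm. Section 3 proves the local estimates. Section 4 uses small problems to obtain the bound for general deflection rules. Section 5 treats the Kojima–Shindo problem, and Sect. 6 concludes.

## 2 The Mixed Complementarity Algorithm

Let $z=(x,y)\in\mathbb R^n\times\mathbb R^m$, with $n\ge2$ and $m\ge0$. Let $F$ and $Q$ be $C^2$ maps into $\mathbb R^n$ and $\mathbb R^m$. Put
$$\Omega=\{z: x\ge0,\ F(z)\ge0\},\qquad S=(x_1F_1,\dots,x_nF_n,Q).$$
MNCP asks for $z\in\Omega$ with $S(z)=0$. On $\Omega$ we use the gap, the potential and the residual
$$\phi=x^TF,\qquad f=\phi+\|Q\|^2,\qquad r=\|S\|_1=\phi+\|Q\|_1 .$$
Note that $\phi\le f\le r$ whenever $r\le1$.

The degenerate indices of a solution $z^*$ form the set $J=\{i\le n: x_i^*=F_i(z^*)=0\}$. The corresponding rows of $\nabla S(z^*)$ vanish. Hence Assumption 3.3 of [1] fails at $z^*$ when $J\neq\emptyset$, and our results do not contradict the theorems proved there.

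**Definition 2.1** A solution with $J\ne\emptyset$ is *pinched* if $p=0$ is the only vector with
$$\nabla S(z^*)p=0,\qquad p_i\ge0,\quad \nabla F_i(z^*)p\ge0\quad(i\in J).$$

**Definition 2.2** A solution is *simply degenerate* if, after renumbering, $J=\{1\}$ and the Jacobians of $(x_1,R)$ and $(F_1,R)$ are invertible at $z^*$, where $R=(S_2,\dots,S_{n+m})$.

In the latter case $\ker\nabla R(z^*)$ is a line, on which $\nabla F_1(z^*)p=\mu p_1$ for some $\mu\neq0$. If $\mu<0$, the solution is pinched. If $\mu>0$, it is strongly regular in the sense of Robinson [10]. In both cases the extended Newton method of [11], which does not maintain feasibility, converges quadratically when the data are smooth.

### 2.1 Description of the Algorithm

A *deflection rule* is a nondecreasing function $\varrho:\,]0,\infty[\,\to\,]0,\infty[$ with $\varrho(\phi)/\phi\to0$ as $\phi\to0$. The rule in [1] is the *power rule* $\varrho(\phi)=\rho_0\phi^\beta/n$, with $\rho_0>0$ and $\beta>1$. Fix $\eta,\nu\in\,]0,1[$, and let $E$ consist of $n$ ones followed by $m$ zeros. One iteration from $z\in\Omega$ is as follows.

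**Step 1.** Set $\rho=\varrho(\phi(z))$ and solve
$$\nabla S(z)\,d=-S(z)+\rho E. \tag{1}$$

**Step 2.** Take the largest $t\in\{1,\nu,\nu^2,\dots\}$ such that $z+td\in\Omega$ and $f(z+td)\le f(z)+\eta t\nabla f(z)d$.

**Step 3.** Move to $z^+=z+td$.

We write $N(\varepsilon)$ for the first $k$ with $f(z^k)\le\varepsilon$. It is infinite if the run never reaches this accuracy.

A superscript $+$ denotes a value at $z^+$. The positive constants $c,C$, and those in $O(\cdot)$ and $\asymp$, may depend on the problem and on fixed parameters, but not on the iterate.

While the segment from $z$ to $z+td$ stays in a fixed ball, Taylor's formula gives
$$S(z+td)=(1-t)S+t\rho E+O(t^2\|d\|^2). \tag{2}$$
Moreover, $\nabla f\,d=-\phi+n\rho-2\|Q\|^2$. Consequently,
$$\text{the descent test in Step 2 holds if } n\rho\le\phi/2\text{ and }t\|d\|^2\le c\,\phi. \tag{3}$$

## 3 Theoretical Results

### 3.1 The Search Direction

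Let $z^*$ be simply degenerate. Put
$$u=|\mu|^{1/2}x_1,\qquad v=|\mu|^{-1/2}F_1,\qquad \varsigma=\operatorname{sign}\mu,\qquad h=u-\varsigma v,$$
so that $S_1=uv$. Normalize $p\in\ker\nabla R(z^*)$ by $\nabla u\,p=1$. Then $\nabla v(z^*)p=\varsigma$.

Let $B$ be a small closed ball centered at $z^*$. For $2\le i\le n$, one member of the pair $(x_i,F_i)$ is bounded below by a positive constant on $B$. On $B$ this pair is therefore feasible exactly when $S_i\ge0$.

**Lemma 3.1** *Let $z\in\Omega\cap B$, $D=\|z-z^*\|$ and $0\le\rho\le r$.*

*(i) $D=O(\sqrt r)$, and $h=\pi^TR+O(D^2)$ for a fixed vector $\pi$.*

*(ii) If $d$ solves (1) and $a=\nabla u\,d$, then*
$$d=ap+O(r+D|a|),\qquad \nabla v\,d=\varsigma a+O(r+D|a|),$$
$$(v+\varsigma u)\,a=\rho-uv+O(ur+uD|a|).$$

*(iii) $\nabla S(z)$ is invertible if $|v+\varsigma u|>CuD$.*

*Proof* Both $(u,R)$ and $(v,R)$ are local coordinates. Hence $D\le C(\min\{u,v\}+\|R\|)=O(\sqrt r)$. Since $\nabla h(z^*)p=0$, we have $\nabla h(z^*)=\pi^T\nabla R(z^*)$ for some $\pi$. This proves (i).

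The vector $e=d-ap$ satisfies $\nabla u\,e=0$ and $\nabla R(z)e=O(r+D|a|)$. The Jacobian of $(u,R)$ is uniformly invertible on $B$, so $e=O(r+D|a|)$. The estimate for $\nabla v\,d$ follows. Substituting it into the first row of (1), which is $va+u\nabla v\,d=\rho-uv$, completes (ii).

For a null vector of $\nabla S(z)$ the same computation gives $\|d\|=O(|a|)$ and $(v+\varsigma u)a=O(uD|a|)$. This proves (iii). □

### 3.2 Convergence to Pinched Solutions

The next two results allow any number of degenerate indices.

**Lemma 3.2** *Near a pinched solution, $\|z-z^*\|\le Cr(z)$ for all $z\in\Omega$.*

*Proof* The function
$$\Psi(q)=\|\nabla S(z^*)q\|_1+\sum_{i\in J}\big(\max\{-q_i,0\}+\max\{-\nabla F_i(z^*)q,0\}\big)$$
is continuous, positively homogeneous, and positive for $q\ne0$. Thus $\|q\|\le C\Psi(q)$. For $q=z-z^*$ with $z\in\Omega$, Taylor's formula gives $\Psi(q)\le r+C\|q\|^2$. The quadratic term is absorbed when $q$ is small. □

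**Theorem 3.1** (Lower bound for every line search) *Let $z^*$ be pinched, let $K\ge1$, and use the power rule with $1<\beta<2$. There is a ball $B$ around $z^*$ with the following property. Suppose that $z^{k+1}=z^k+t_kd^k$, where $d^k$ solves (1) and $t_k\in[0,1]$ is arbitrary. If $r_0>0$ and all iterates lie in $\Omega\cap B$ and satisfy $r\le K\phi$, then*
$$f(z^k)\ge c\,\big(r_0^{-(2-\beta)}+k\big)^{-1/(2-\beta)} .$$

The condition $r\le K\phi$ says that the iterates stay in a set of the form $\Omega^*$ used in [1]. It holds automatically if $m=0$.

*Proof* By Lemma 3.2, $\|td\|\le C(r+r^+)$. Then (2) gives $r^+\le 2r+C(r+r^+)^2$, so $r^+\le3r$ if $B$ is small. For $i\in J$, row $i$ of (1) yields
$$F_ix_i^++x_iF_i^+=(2-t)x_iF_i+t\rho+O(x_i\|td\|^2).$$
Each of $x_i$, $F_i$, $x_i^+$, $F_i^+$ and $\|td\|$ is $O(r)$. Hence $t\rho\le Cr^2$, and so $t\le Cr^{2-\beta}$.

The first $n$ components of $S$ are nonnegative, so (2) implies
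$$r^+\ge(1-t)r-Cr^2\ge r(1-Cr^{2-\beta}).$$
For small $B$ it follows that $(r^+)^{-(2-\beta)}\le r^{-(2-\beta)}+C$. Sum over the iterations and use $f\ge r/K$. □

**Remark 3.1** Suppose that constant vectors of small norm $\Delta$ are added to $F$ and $Q$. Lemma 3.2 becomes $\|z-z^*\|\le C(r+\Delta)$. The proof above is then unchanged, with constants independent of $\Delta$, as long as $r\ge\Delta$. Thus nearby nondegenerate problems are equally slow down to accuracy $\Delta$.

We now show that FDA-MNCP attains this order. Let $z^*$ be simply degenerate with $\mu<0$, so that $h=u+v$. Use the power rule with $1<\beta<2$. Put
$$g=u-v,\qquad \xi=g/h\in[-1,1],\qquad \omega=r^{\min\{\beta-1,\,2-\beta\}} .$$
For $\gamma,\xi_0,\delta>0$, let $\mathcal P$ be the set of $z\in\Omega\cap B$ with
$$0<r\le\delta,\qquad |\xi|\ge\xi_0,\qquad h\ge\gamma r/2,\qquad S_i\ge\gamma r/2\quad(2\le i\le n).$$
The constants below may depend on $\gamma$ and $\xi_0$, but not on $\delta$.

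**Lemma 3.3** *If $\delta$ is small and $z\in\mathcal P$, then the iteration is well defined and $z^+\in B$. For some $\lambda\in[\nu-C\omega,\,1+C\omega]$,*
$$t=\lambda\,\frac{h^2}{2\rho}\,|\xi|(1+|\xi|)\asymp r^{2-\beta},\qquad \xi^+=\xi-\lambda(1+|\xi|)\operatorname{sign}\xi+O(\omega). \tag{4}$$
*Moreover, each quantity $X\in\{S_1,\dots,S_{n+m},\phi,r,h\}$ satisfies*
$$X^+=(1-t)X+O(r^2). \tag{5}$$

*Proof* By Lemma 3.2, $D$, $u$ and $v$ are $O(r)$. Also $|g|\asymp h\asymp\phi\asymp r$ and $\rho\asymp r^\beta$. Lemma 3.1 shows that $\nabla S$ is invertible and that
$$a=-\frac{\rho}{g}\,(1+O(\omega)),\qquad \|d\|\asymp r^{\beta-1}.$$
All trial points therefore lie in $B$. Uniformly for $t\in[0,1]$,
$$u(z+td)=u-\frac{t\rho}{g}(1+O(\omega)),\qquad v(z+td)=v+\frac{t\rho}{g}(1+O(\omega)). \tag{6}$$

The smaller of $u$ and $v$ increases. The larger equals $(h+|g|)/2$ and decreases. Set
$$T=\frac{|g|(h+|g|)}{2\rho}\asymp r^{2-\beta}.$$
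By (6), the first pair is infeasible for $t>T(1+C\omega)$ and feasible for $t\le T(1-C\omega)$.

For $t\le2T$ we have $\|td\|=O(r)$ and $t\rho=O(r^2)$. Hence (2) gives $S_i(z+td)=(1-t)S_i+O(r^2)>0$ for $2\le i\le n$. Also $t\|d\|^2=O(r^\beta)$, so (3) applies. Since $2T<1$, backtracking stops at $t=\lambda T$ with $\lambda$ in the stated interval.

Formula (2) now gives (5) for the components of $S$, and hence for $\phi$ and $r$. Lemma 3.1(i) gives it for $h$. Finally, subtract the two equations in (6) and divide by $h^+=h(1+O(\omega))$ to obtain the formula for $\xi^+$. □

**Theorem 3.2** (Exact order) *Let $z^*$ be simply degenerate with $\mu<0$. Use the power rule with $1<\beta<2$, and let $\nu>1/2$ and $\gamma>0$. Let $z^0\in\Omega\setminus\{z^*\}$ be sufficiently close to $z^*$ and satisfy*
$$|u-v|\ge\gamma r,\qquad x_iF_i\ge\gamma r\quad(2\le i\le n). \tag{7}$$
*Then FDA-MNCP is well defined and converges to $z^*$, and $u-v$ changes sign at every iteration. The limit $\kappa=\lim h_k/\phi_k$ exists and is positive. With*
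$$N_*(\varepsilon)=\frac{\rho_0}{(2-\beta)\,n\kappa^2}\;\varepsilon^{-(2-\beta)},$$
*one has*
$$1\le\liminf_{\varepsilon\to0}\frac{N(\varepsilon)}{N_*(\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{N(\varepsilon)}{N_*(\varepsilon)}\le\Big(\frac{2-\nu}{\nu}\Big)^2 .$$

Condition (7) holds along almost every direction that enters $\Omega$ strictly. Indeed, suppose that every constraint active at $z^*$ has positive derivative along $q$, and that $\nabla g(z^*)q\ne0$. Then (7) holds, with a fixed $\gamma$, at all points of the ray from $z^*$ along $q$ that are close to $z^*$.

*Proof* Choose $C_0$ with $h\le C_0r$ on $\Omega\cap B$, and take $\xi_0=\min\{\gamma/C_0,\,\nu-1/2\}$. Then $z^0\in\mathcal P$, and $h\ge|g|\ge\gamma r$ at $z^0$.

Suppose that $z^0,\dots,z^k\in\mathcal P$. By (4) and (5), $r_{j+1}\le r_j-cr_j^{3-\beta}$ for $j\le k$. Therefore
$$\sum_{j\le k}r_j\le C\sum_{j\le k}(r_j-r_{j+1})\,r_j^{\beta-2}\le C\int_0^{r_0}\tau^{\beta-2}\,d\tau\le C\delta^{\beta-1}.$$
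By (5), each ratio $X/r$ changes by $O(r_j)$ at iteration $j$. For small $\delta$ its total change is less than $\gamma/2$. Also, (4) gives
$$-\xi^+\operatorname{sign}\xi\ \ge\ \nu-(1-\nu)|\xi|-C\omega\ \ge\ 2\nu-1-C\omega\ \ge\ \nu-\tfrac12 .$$
Thus $z^{k+1}\in\mathcal P$, and $\xi$ changes sign. By induction the whole run stays in $\mathcal P$. Hence $r_k\to0$ and $z^k\to z^*$. The ratios $X/r$ converge, so $\kappa$ exists and is positive.

Write $\zeta_k=|\xi_k|$. By (4),
$$\zeta_k+\zeta_{k+1}=\lambda_k(1+\zeta_k)+o(1),\qquad t_k=\frac{h_k^2}{\rho_k}\big(\tau_k+o(1)\big),$$
where $\tau_k=\zeta_k(\zeta_k+\zeta_{k+1})/2\le1$. By (5), $\phi_{k+1}=\phi_k(1-t_k+o(t_k))$. Consequently,
$$\phi_k^{-(2-\beta)}=\frac{(2-\beta)n\kappa^2}{\rho_0}\Big(\sum_{j<k}\tau_j+o(k)\Big). \tag{8}$$

It remains to bound the sum from below. Let $\bar\zeta$ be the mean of $\zeta_0,\dots,\zeta_{k-1}$. Averaging the relation for $\zeta_j+\zeta_{j+1}$ gives $2\bar\zeta\ge\nu(1+\bar\zeta)-o(1)$. Hence $\bar\zeta\ge\nu/(2-\nu)-o(1)$. Furthermore,
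$$\tau_j=\tfrac14(\zeta_j+\zeta_{j+1})^2+\tfrac14(\zeta_j^2-\zeta_{j+1}^2).$$
The last terms telescope, so the Cauchy–Schwarz inequality yields
$$\frac1k\sum_{j<k}\tau_j\ge\bar\zeta^{\,2}-o(1)\ge\Big(\frac{\nu}{2-\nu}\Big)^2-o(1).$$
Since $f_k/\phi_k\to1$, the result follows from (8). □

### 3.3 Convergence to Strongly Regular Solutions

Now let $z^*$ be simply degenerate with $\mu>0$, and allow any deflection rule and any $\nu\in\,]0,1[$. Put
$$s=uv=x_1F_1,\qquad \theta_i=\tfrac12\,p^T\nabla^2S_i(z^*)p .$$
Then $\theta_1=1$. If $x_i^*>0$, then $\theta_i=\frac12x_i^*\,p^T\nabla^2F_i(z^*)p$. Let
$$I=\{i\le n: x_i^*>0,\ \theta_i<0\}.$$
Some of the statements below need the following condition.

**Assumption 3.1** For every $i$ with $x_i^*>0$, either $F_i$ is affine or $\theta_i\neq0$.

Fix $K\ge\max\{n,\,2\sum_i|\theta_i|\}$, and let
$$\mathcal W=\{z\in\Omega\cap B:\ 0<r\le Ks,\ s\le\delta\}.$$
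For small $\delta$ we have $s\le\phi\le f\le r\le Ks$ on $\mathcal W$. In the next proof, $o(1)$ tends to zero with $\delta$, uniformly on $\mathcal W$.

**Lemma 3.4** *If $\delta$ is small and $z\in\mathcal W$, then the iteration is well defined, $z^+\in\mathcal W$, and*
$$\max\{1-t,\tfrac15\}\le\frac{s^+}{s}\le1-\frac t2,\qquad t\ge c\,\frac\rho s. \tag{9}$$
*Suppose also that Assumption 3.1 holds. If $I=\emptyset$, then $t\ge c$. If $I\ne\emptyset$, then $\sigma=\min_{i\in I}S_i/s$ satisfies, for fixed constants $C_1,C_2>0$,*
$$t\le C_1\,\frac\rho s+C_2\big(\sqrt\sigma-\sqrt{\sigma^+}\big). \tag{10}$$

*Proof* Lemma 3.1(i) gives $D=O(\sqrt s)$ and $u-v=O(s)$. Thus $u$ and $v$ equal $\sqrt s\,(1+o(1))$. Since $\rho=o(s)$, the rest of that lemma shows that $\nabla S$ is invertible and
$$d=-\tfrac12\sqrt s\,(p+o(1)).$$
This is the usual half step of Newton's method at a singular solution [4,5]. For $t\in[0,1]$, the trial point lies in $B$, its first pair is positive, and
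$$S_i(z+td)=(1-t)S_i+t\rho E_i+\tfrac14t^2s\,(\theta_i+o(1)). \tag{11}$$

For $i=1$, this gives the bounds on $s^+/s$ in (9). It also gives the first of the inequalities
$$s^+\ge(1-t)s+t\rho+\tfrac15t^2s,\qquad r^+\le(1-t)r+nt\rho+\tfrac15Kt^2s .$$
The second follows by summing absolute values in (11). Hence $r^+\le Ks^+$, and $z^+\in\mathcal W$.

By (3), the descent test holds for all $t\le t_0$, where $t_0\in\,]0,1/2]$ is a constant. As in [1, Lemma 3.2], the estimate $S_i(z+td)\ge t\rho-Ct^2s$ shows that all $t\le c\rho/s$ are feasible. The line search therefore terminates, and (9) follows.

Now let Assumption 3.1 hold, and consider $t\le t_0$ and $2\le i\le n$. Suppose that the member $\ell$ of the pair $(x_i,F_i)$ that vanishes at $z^*$ is affine. If $b$ is the other member, row $i$ of (1) gives
$$\ell(z+td)=\ell\,\Big(1-t-t\,\frac{\nabla b\,d}{b}\Big)+\frac{t\rho}{b}>0 .$$
A pair with $\theta_i>0$ is feasible by (11). Only indices in $I$ remain. Thus $t\ge\nu t_0$ if $I=\emptyset$.

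If $i\in I$, then $S_i(z+td)\ge s(\sigma/2-Ct^2)$. Since $\sigma\le K$, the accepted step satisfies
$$t\ge c\sqrt\sigma. \tag{12}$$
Put $\vartheta=\rho/s$ and $\theta=\frac15\min_{i\in I}|\theta_i|$. Apply (11) to an index attaining $\sigma$, and divide by $s^+$. By (9),
$$\sigma^+\le\sigma+5t\vartheta-\theta t^2 .$$

If $t\ge10\vartheta/\theta$, then $\sigma-\sigma^+\ge\theta t^2/2$. Together with (12), this gives
$$\sqrt\sigma-\sqrt{\sigma^+}\ge\frac{\theta t^2}{4\sqrt\sigma}\ge \frac{t}{C_2}$$
for a constant $C_2$.

If $t<10\vartheta/\theta$, then $\sigma^+\le\sigma+50\vartheta^2/\theta$. Both $t$ and $\sqrt{\sigma^+}-\sqrt\sigma$ are then at most $C\vartheta$. So (10) holds in both cases if $C_1$ is large enough. □

**Theorem 3.3** *Let $z^*$ be simply degenerate with $\mu>0$, and fix a deflection rule and $\gamma>0$. Let $z^0\in\Omega$ be sufficiently close to $z^*$ and satisfy*
$$x_1F_1\ge\gamma r>0. \tag{13}$$
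*Then FDA-MNCP is well defined and converges to $z^*$. Moreover:*

*(i) For the power rule with any $\beta>1$, $N(\varepsilon)=O(\varepsilon^{-(\beta-1)})$.*

*(ii) If Assumption 3.1 holds and $I=\emptyset$, then $N(\varepsilon)=\Theta(\log(1/\varepsilon))$.*

*(iii) If Assumption 3.1 holds and $I\neq\emptyset$, there is $A\ge1$ such that, for all small $\varepsilon$,*
$$N(\varepsilon)\ge\frac{c\,\varepsilon}{\varrho(A\varepsilon)} .$$
*For the power rule this gives $N(\varepsilon)=\Theta(\varepsilon^{-(\beta-1)})$.*

For $\gamma<1/n$, condition (13) holds near the central path $S=\tau E$, for all small $\tau>0$. Perfect centering of the starting point thus does not prevent the slowdown.

*Proof* Take $K\ge1/\gamma$. By Lemma 3.4 the run stays in $\mathcal W$, and $s_k$ decreases. If $s_k$ had a positive limit, then $\rho_k$, and hence $t_k$, would be bounded away from zero. This contradicts (9). Thus $s_k\to0$ and $z^k\to z^*$.

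For the power rule, (9) gives $s^+\le s(1-cs^{\beta-1})$. Hence $s_k^{-(\beta-1)}$ grows at least linearly in $k$, which proves (i). Statement (ii) follows from (9) and $t\ge c$.

For (iii), note that (9) implies $\log(s/s^+)\le4t$. Summing (10) and using $0\le\sigma\le K$, we obtain
$$\log\frac{s_j}{s_l}\le C+C\sum_{k=j}^{l-1}\frac{\rho_k}{s_k}\qquad(j\le l). \tag{14}$$
Let $A_0>5$ be a constant, and let $\varepsilon<s_0/A_0$. Let $j$ be the first index with $s_j\le A_0\varepsilon$, and let $l=N(\varepsilon)$. Then $s_j\ge A_0\varepsilon/5$ and $s_l\le\varepsilon$. If $A_0$ is large enough, the sum in (14) is at least $1$.

For $j\le k<l$ we have $\phi_k\le KA_0\varepsilon$ and $s_k>\varepsilon/K$. Each term of the sum is therefore at most $K\varrho(KA_0\varepsilon)/\varepsilon$. This proves (iii) with $A=KA_0$. □

## 4 Benchmark Problems

The problems in this section have $m=0$. Each has a unique solution, and the level sets of $f$ in $\Omega$ are compact.

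**Problem 4.1** Let $F(x)=(x_2-x_1,\ 1)$. The solution $0$ is simply degenerate with $\mu=-1$. Theorems 3.1 and 3.2 apply, so the slowdown for $\beta<2$ does not require nonlinearity of $F$.

**Problem 4.2** Let $F(x)=(x_1+x_2-1,\ x_2-1-x_1^2)$. Here $\Omega=\{x_1\ge0,\ x_2\ge1+x_1^2\}$ is convex. The map $F$ is strongly monotone on $\Omega\cap\{x_1\le1\}$, which contains the level set $f\le1$. The determinant
$$\det\nabla S=(x_1+F_1)(x_2+F_2)+2x_1^2x_2$$
is positive at every feasible point except the solution $(0,1)$. At the solution, $\mu=1$, $p=(1,0)$ and $\theta_2=-1$, so Theorem 3.3(iii) applies.

In particular, the choice $\beta=2$, for which [1] obtains a conditional quadratic rate, needs $\Theta(1/\varepsilon)$ iterations on Problem 4.2. The invertibility assumption of [1] fails here at a single feasible point.

**Theorem 4.1** *Fix any deflection rule and any $\eta,\nu\in\,]0,1[$. Start Problem 4.1 at any nonzero feasible point sufficiently close to its solution, and start Problem 4.2 as in Theorem 3.3. The respective iteration counts satisfy*
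$$N_1(\varepsilon)\,N_2(\varepsilon)\ge c/\varepsilon\qquad\text{for all small }\varepsilon .$$

*Proof* In Problem 4.1, $\Omega=\{0\le x_1\le x_2\}$ and $f=\phi=x_2+x_1F_1$. Assume that $\phi_0<1$ and that $2\varrho(\phi)<\phi$ on $]0,\phi_0]$. Then $\phi$ decreases along the run, $x_2<1$, and $\rho<\phi/2\le x_2$. The two rows of (1) give the exact relations
$$x_2^+=(1-t)x_2+t\rho,\qquad F_1x_1^++x_1F_1^+=(2-t)x_1F_1+t\rho .$$
Since $x_1+F_1=x_2$, feasibility implies $t\rho\le x_2x_2^+$. A unit step would give $\rho\le x_2\rho$, which is false. Hence
$$t\le\nu,\qquad (1-\nu)x_2\le x_2^+\le x_2,\qquad x_2-x_2^+\le tx_2\le x_2^3/\rho .$$

Take $A$ from Theorem 3.3(iii), and put $b=A\varepsilon$ and $L=2/(1-\nu)$. We may assume that $N_1(\varepsilon)$ is finite and that $Lb<x_2^0$. The first iterate with $x_2\le Lb$ has $x_2\ge2b$. The iterate with index $N_1(\varepsilon)$ has $x_2\le b$. While $b<x_2\le Lb$, we have $\rho\ge\varrho(b)$, so one iteration reduces $x_2$ by at most $L^3b^3/\varrho(b)$. Therefore
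$$N_1(\varepsilon)\ge\frac{\varrho(A\varepsilon)}{L^3A^2\varepsilon^2}.$$
Multiplying by $N_2(\varepsilon)\ge c\varepsilon/\varrho(A\varepsilon)$ proves the theorem. □

**Corollary 4.1** *For every deflection rule, the runs in Theorem 4.1 satisfy $\max\{N_1,N_2\}=\Omega(\varepsilon^{-1/2})$. Conversely, the power rule with $\beta=3/2$ and $\nu>1/2$ gives $N(\varepsilon)=O(\varepsilon^{-1/2})$ at every simply degenerate solution, from the starting points of Theorems 3.2 and 3.3.*

*Proof* The first statement follows from Theorem 4.1. The second follows from Theorems 3.2 and 3.3(i). □

The upper bound does not extend to all degenerate solutions. The next example is in the spirit of [8].

**Problem 4.3** Let $F(x)=(1,\ x_1,\ x_1-x_2-x_3)$. The solution $0$ is pinched, with $J=\{2,3\}$. The first two rows of (1) give
$$x_1d_2=\rho(1-x_2).$$
At feasible points with $f<1$ we have $x_2\le x_1\le f<1$. Thus $x_2$ never decreases, for any $\rho_k\ge0$ and $t_k\ge0$ that keep the iterates in this set. From every interior starting point with $f<1$, such a run satisfies $f(z^k)\ge x_2^0>0$ for all $k$.

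## 5 The Kojima–Shindo Problem

In the formulation of [1, Problem 4.10], $n=8$, $m=4$ and $M=10^5$. For $i=1,\dots,4$,
$$F_i=y_i,\qquad F_{i+4}=M-y_i,\qquad Q_i=G_i(y)+x_{i+4}-x_i ,$$
where
$$\begin{aligned}
G_1&=3y_1^2+2y_1y_2+2y_2^2+y_3+3y_4-6,\\
G_2&=2y_1^2+y_1+y_2^2+10y_3+2y_4-2,\\
G_3&=3y_1^2+y_1y_2+2y_2^2+2y_3+9y_4-9,\\
G_4&=y_1^2+3y_2^2+2y_3+3y_4-3 .
\end{aligned}$$
One solution is $y^*=(\sqrt6/2,0,0,1/2)$, with $x_2^*=2+\sqrt6/2$ and all other $x_i^*=0$. Its only degenerate index is $3$.

**Proposition 5.1** *This solution is simply degenerate, with $\mu=-1/4$.*

*Proof* A null vector $(\dot x,\dot y)$ of $\nabla S(z^*)$ has $\dot y_2=0$ and $\dot x_i=0$ for $i\ne2,3$. The rows of $Q_1$ and $Q_4$ then give $4y_1^*\dot y_1=\dot y_3$ and $6\dot y_4=-5\dot y_3$. The row of $Q_2$ determines $\dot x_2$. The identity
$$G_3-3G_4=-4y_3+y_2(y_1-7y_2)$$
turns the row of $Q_3$ into $\dot x_3=-4\dot y_3$. The kernel is therefore a line, on which $\nabla F_3\,\dot z=\dot y_3=-\dot x_3/4$ and $\dot x_3\neq0$ for $\dot z\neq0$. □

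Here $u=x_3/2$ and $v=2y_3$. The active constraints are distinct coordinates, so there are directions that enter $\Omega$ strictly. Theorem 3.2 applies along almost all of them. For the value $\nu=0.8$ used in [1], it places $N(\varepsilon)$ asymptotically between $N_*(\varepsilon)$ and $2.25\,N_*(\varepsilon)$, with $\kappa=\lim\,(x_3+4y_3)/(2\phi)$.

The implementation in [1] admits two readings. The text says that $\rho_0$ is constant for small $\phi$, which gives the exponent $1.1$. The printed formula contains a further factor $\phi^{\beta-1}$, which gives the exponent $1.2$. Table 1 evaluates both with $\rho_0=0.25$ and $\varepsilon=10^{-8}$.

**Table 1** Asymptotic iteration estimates for the Kojima–Shindo problem

| Exponent | $N_*$ | $2.25\,N_*$ |
|---|---|---|
| 1.1 | $5.5\times10^5/\kappa^2$ | $1.2\times10^6/\kappa^2$ |
| 1.2 | $9.8\times10^4/\kappa^2$ | $2.2\times10^5/\kappa^2$ |

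For $\kappa$ of order one, both readings agree in magnitude with the reported range of 104,542 to 471,302 iterations. This is only a consistency check. The estimates are asymptotic, and [1] gives neither the starting points nor the limits of those runs.

## 6 Conclusions

A single degenerate index can make FDA-MNCP sublinear. Under the hypotheses of Theorems 3.2 and 3.3, the iteration count has order $\varepsilon^{-(2-\beta)}$ at pinched solutions. It has order $\varepsilon^{-(\beta-1)}$ at strongly regular solutions with an adversely curved constraint. No positive nondecreasing deflection of order $o(\phi)$ improves on $\varepsilon^{-1/2}$ in both cases, and $\beta=3/2$ attains this order.

The two obstructions differ in scope. The first survives every line search under the conditions of Theorem 3.1. The second uses backtracking from the unit step, and it disappears when $F$ is affine, by Theorem 3.3(ii). This favors formulations that put all nonlinearity into $Q$, together with a value of $\beta$ close to $2$.

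The upper bounds are local. We have not determined the exact rate at simply degenerate pinched solutions when $\beta=2$ or $\nu\le1/2$.
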